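\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HY}{\mathbb{HY}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\tPsi}{\widetilde{\Psi}}

\begin{document}

\title{Balanced phylogenies with long branches and missing data:\\
How much can be lost?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mossel, Roch and Sly showed that, under the $q$-state symmetric model with $q$ large, a balanced phylogeny on $n$ leaves can be recovered from $O(\log n)$ sites when its branch lengths lie between a positive constant and some $g<\ln 2$. This goes past the Kesten-Stigum bound $\ln\sqrt2$, but it assumes that every character is observed without error.

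For each $\ln\sqrt2<g<\ln 2$ we determine, up to constant factors, how far this assumption can be relaxed. Suppose that the characters are observed independently through a known symmetric channel with likelihood ratio $L$, and let $p=(\ln 2)/g$. If $\E[L^p\ln L]$ exceeds a constant, then $O(\log n)$ sites still suffice. If it is below a second constant, then on trees with branch length $g$ the root state cannot be estimated and polynomially many sites are needed. Both constants depend on $g$ alone, and not on the alphabet or the channel.

In particular, the smallest fraction of the characters that has to be observed for logarithmic reconstruction is of order $q^{1-p}/\ln q$. When a fraction $q^{-\theta}$ is observed, $0<\theta<1$, the critical branch length for large $q$ is $(\ln 2)/(1+\theta)$. This sweeps out the whole interval between the Kesten-Stigum and percolation bounds.
\end{abstract}

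\section{Introduction}

\paragraph{Background.}
In the usual stochastic description of molecular evolution, the $k$ sites of an alignment are independent copies of a Markov chain that runs down a tree with $n$ leaves. Two inference questions arise:
\begin{enumerate}
\item {\bf Phylogenetic Tree Reconstruction (PTR).} How large must $k$ be for the data at the leaves to reveal the topology?
\item {\bf Ancestral State Reconstruction (ASR).} When the tree is known, does one site retain information about the root as the depth grows?
\end{enumerate}
For the two-state symmetric model the answers are linked. Logarithmically many sites suffice for PTR at branch lengths below the threshold for ASR, and polynomially many are needed above it~\cite{Mos04,DMR11}. We study both questions for the $q$-state symmetric (Potts) model when entries of the alignment are missing or misread.

\paragraph{Reconstruction thresholds.}
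Scale time so that the rate matrix has spectral gap $1$. Linear root estimators then work below the Kesten-Stigum (KS) bound $\ln\sqrt2$. For large $q$, nonlinear estimators work up to the percolation bound $\ln 2$~\cite{Mos01}. Mossel, Roch and Sly~\cite{MRS10} transferred this to PTR: for $g<\ln2$ and $q$ large, balanced trees with branch lengths between a positive constant and $g$ can be recovered from $O(\log n)$ sites.

Their paper also proves a polynomial lower bound above the ASR threshold, and missing data appear as a tool in that proof. The tool is a theorem of Janson and Mossel~\cite{JM04}: beyond the KS bound, ASR becomes impossible if each leaf is observed only with a sufficiently small probability $\delta>0$. Below the KS bound, every $\delta>0$ is enough. So the two halves of~\cite{MRS10} together suggest a question. The positive result relies on information that missing data can destroy. How much must be missing for that to happen?

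\paragraph{Noisy leaves.}
The theorem of~\cite{JM04} concerns a fixed alphabet and does not identify the critical amount of noise. In the related block model, a small revealed fraction of the labels permits local recovery beyond the KS bound when there are many communities~\cite{KMS16}, and the cavity method predicts a jump in accuracy at a critical fraction~\cite{ZMZ14}.

The closest work is by Lee~\cite{Lee26}. For the binary tree, his Theorem~1.7 and Example~1.9 give the following. Suppose that each leaf is reported correctly with probability $q^{-\theta}$, and as a uniformly chosen wrong state otherwise. If $g<(1-\theta)\ln2$, then as $q\to\infty$ the root of a deep tree can be estimated as well as without noise. Lee also treats Galton-Watson trees and asymmetric noise, which we do not. His conditions are sufficient ones, and they concern ASR only.

\paragraph{Our contributions.}
Fix $\ln\sqrt2<g<\ln2$ and put $p=(\ln2)/g$. Our results are for balanced binary trees, with known symmetric noise acting independently on the entries of the alignment.
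\begin{itemize}
\item We give a criterion for ASR and for logarithmic PTR that is necessary and sufficient up to a factor depending only on $g$. It involves one number, $\E[L^p\ln L]$, where $L$ is the likelihood ratio of a single observation.
\item For missing data, the critical observation probability has order $q^{1-p}/\ln q$. With $\delta=q^{-\theta}$ and $q$ large, reconstruction is therefore possible exactly when $g\le(\ln2)/(1+\theta)$. Filling the gaps at random and applying~\cite{Lee26} gives ASR only for $g<(1-\theta)\ln2$.
\item For misread data, the critical probability of retaining a character has order $(q^{p-1}\ln q)^{-1/p}$. Hence Lee's exponent cannot be improved on the binary tree, although reconstruction persists at that exponent and for a further power of $\ln q$.
\end{itemize}

The form of the criterion is suggested by work on disordered systems. If the normalizing constant is dropped from the likelihood recursion, one obtains the hierarchical pinning recursion of~\cite{DHV92}, for which fractional moments are a standard tool~\cite{GLT10}. In a simplified version of that recursion, the phase is decided by comparing an exponential moment with its derivative in the exponent~\cite{CEGM84,DR14}. We borrow this idea. The main work is to control, uniformly in $q$, two features absent from those models: the normalizing constant, and the fact that a likelihood ratio cannot exceed $q$.

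\paragraph{Organization.}
Section~\ref{sec:def} sets up the model, states the theorems and records the likelihood recursion. Section~\ref{sec:upper} proves the positive result and Section~\ref{sec:lower} the negative one.

\section{Definitions and Results}\label{sec:def}

\subsection{Basic Definitions}

\noindent\textbf{Phylogenies and sequences.} Our notation follows~\cite{MRS10}.

\begin{definition}[Homogeneous Phylogeny]
For $0<f\le g$, the class $\HY^{f,g}$ consists of the complete binary trees with labelled leaves and branch lengths $\tau_e\in[f,g]$. We write $n$ for the number of leaves and $\tau(u,v)$ for the length of the path from $u$ to $v$. The \emph{height} of a vertex is the number of levels below it.
\end{definition}

\begin{definition}[Symmetric Model]
The root state is uniform in $[q]=\{1,\ldots,q\}$. Each edge $e$ is independently \emph{open} with probability $e^{-\tau_e}$. A vertex $v$ copies the state of its parent across an open edge, and otherwise receives a fresh uniform state. We write $s_v$ for its state.
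\end{definition}

\noindent\textbf{Observations.} At every leaf and every site, independently, the state $i$ is reported as a symbol $o$ from a finite set with probability $W(o\,|\,i)$.

\begin{definition}[Symmetric Channel]
The channel $W$ is \emph{symmetric} if for every permutation $\sigma$ of $[q]$ there is a permutation $\sigma'$ of the symbols with $W(\sigma'o\,|\,\sigma i)=W(o\,|\,i)$ for all $o$ and $i$.
\end{definition}

\begin{example}[Missing and Misread Characters]
The channel $W_{\delta,b}$ reports a blank with probability $1-\delta$. Otherwise it reports the true state with probability $b$, and a uniform state with probability $1-b$.
\end{example}

Throughout, $\ln\sqrt2<g<\ln2$ is fixed, and
\[
\lambda=e^{-g},\qquad p=\frac{\ln2}{g}\in(1,2),\qquad \alpha=p-1 .
\]
Thus $2\lambda^2<1<2\lambda$ and $2\lambda^p=1$.

\begin{definition}[Strength of a Channel]
Let $\overline W(o)=q^{-1}\sum_iW(o\,|\,i)$ and $L(o)=W(o\,|\,1)/\overline W(o)$, ignoring symbols that never occur. With $0\ln0=0$, the \emph{strength} of $W$ at branch length $g$ is
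\[
J_g(W)=\sum_o\overline W(o)\,L(o)^p\ln L(o).
\]
\end{definition}

For instance, $J_g(W_{\delta,1})=\delta q^{\alpha}\ln q$.

\medskip
\noindent\textbf{Reconstruction.}
Let $P_{h,i}$ be the law of the observations at one site on the tree of height $h$ with all lengths equal to $g$, given root state $i$. ASR is \emph{solvable} if $\liminf_h\tv(P_{h,1},P_{h,2})>0$. An algorithm \emph{solves PTR} on $\HY^{f,g}$ with $k=k(n)$ sites if it returns the unrooted topology with probability tending to $1$, uniformly over the class. It may be randomized, and it knows $f,g,q$ and $W$, which stay fixed as $n\to\infty$. Constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ may depend on these four parameters.

\subsection{Our Results}

\noindent\textbf{Positive result.}
The first theorem contains Theorem~1 of~\cite{MRS10} as the noiseless case.

\begin{theorem}[Logarithmic Reconstruction from Noisy Data]\label{thm:upper}
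For each $\ln\sqrt2<g<\ln2$ there are $C_g<\infty$ and $a_g>0$ such that, for all $q\ge2$ and all symmetric $W$ with $J_g(W)\ge C_g$:
\begin{enumerate}
\item[(a)] $\liminf_h\tv(P_{h,1},P_{h,2})\ge a_g$;
\item[(b)] for every $0<f\le g$, PTR on $\HY^{f,g}$ can be solved in polynomial time with $k=O(\log n)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Negative result.}
Only the value of the constant in this hypothesis can be improved.

\begin{theorem}[Polynomial Lower Bound]\label{thm:lower}
For each $\ln\sqrt2<g<\ln2$ there is $c_g>0$ such that, for all $q\ge2$ and all symmetric $W$ with $J_g(W)\le c_g$:
\begin{enumerate}
\item[(a)] $\tv(P_{h,1},P_{h,2})=O((2\lambda^2)^{h/2})$, so ASR is not solvable;
\item[(b)] solving PTR requires $k=\Omega(n^{g/\ln2-1/2})$, even if all branch lengths are known to equal $g$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Critical Amount of Data]\label{cor}
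For each $\ln\sqrt2<g<\ln2$ there are $0<c'_g<C'_g<\infty$ such that, for $W=W_{\delta,b}$, the conclusions of Theorem~\ref{thm:upper} hold if
\[
\delta\, b^p\, q^{p-1}\ln q\ \ge\ C'_g,
\]
and those of Theorem~\ref{thm:lower} hold if the left side is at most $c'_g$.
\end{corollary}

Take $b=1$ and $\delta=q^{-\theta}$ with $0<\theta<1$. For all large $q$, the first case applies when $g\le(\ln2)/(1+\theta)$, and the second applies when $g>(\ln2)/(1+\theta)$. We do not determine the best constants in these statements.

\subsection{Likelihood Ratios}\label{sec:lr}

The facts in this subsection hold for any channel $W$, symmetric or not. From now on $c$ and $C$ denote positive constants that depend \emph{only on $g$} and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$.

\paragraph{Recursion.}
Let $P_h=q^{-1}\sum_iP_{h,i}$. We regard $L_h(i)=P_{h,i}/P_h$ as a random variable under $P_h$, and abbreviate $L_h=L_h(1)$. Then $0\le L_h(i)\le q$, $\E L_h(i)=1$ and $q^{-1}\sum_iL_h(i)=1$.

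Let $(x_i)$ and $(y_i)$ be independent copies of the vector $(\lambda L_h(i)+1-\lambda)_{i\in[q]}$, one for each subtree of the root of a tree of height $h+1$. Put $u_i=x_i-1$ and $v_i=y_i-1$, and omit the index when $i=1$. With respect to $P_h\otimes P_h$, the law $P_{h+1,i}$ has density $x_iy_i$. So $P_{h+1}$ has density
\[
z=\frac1q\sum_ix_iy_i=1+\frac1q\sum_iu_iv_i .
\]
Expanding $x_iy_i$ shows that $z\ge1-\lambda^2>1/2$. The conditional mean of $z$ given either vector is $1$. For every function $F$,
\begin{equation}\label{eq:rec}
\E F(L_{h+1})=\E\big[zF(xy/z)\big].
\end{equation}

\paragraph{Two moments.}
For $t\ge0$ let
\[
\psi(t)=t^p-1-p(t-1),\qquad \phi(t)=t^p\ln t-(t-1).
\]
Both are positive for $t\ne1$; for $\phi$, use $t^p\ln t\ge t\ln t$. Both have a double zero at $1$ with positive second derivative. Hence
\begin{equation}\label{eq:shape}
\begin{gathered}
\psi(t)\asymp\phi(t)\asymp(t-1)^2\quad(0\le t\le2),\\
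\psi(t)\asymp t^p,\qquad\phi(t)\asymp t^p\ln t\quad(t\ge2).
\end{gathered}
\end{equation}
Define
\[
\Psi_h=\E\psi(L_h)=\E L_h^p-1,\qquad J_h=\E\phi(L_h)=\E[L_h^p\ln L_h],
\]
so that $J_0=J_g(W)$. Their counterparts after one edge are $\tPsi_h=\E\psi(x)$ and $\tJ_h=\E\phi(x)$. By~\eqref{eq:shape},
\begin{equation}\label{eq:compare}
\tPsi_h\asymp\Psi_h,\qquad\tJ_h\asymp J_h,\qquad c\Psi_h\le J_h\le C\Psi_h\ln q.
\end{equation}
Let $R$ be the even convex function equal to $t^2$ for $|t|\le1$ and to $2|t|-1$ elsewhere. Then $R(t-1)\le C\psi(t)$. Since $\E|u|\le2$, Jensen's inequality gives
\begin{equation}\label{eq:first}
(\E|u|)^2\le2\,\E R(u)\le C\Psi_h.
\end{equation}

Put $\gamma_0(z)=z^{-\alpha}-1$ and $\gamma_1(z)=z^{-\alpha}\ln z$. For $z\ge1/2$, each of these functions satisfies
\begin{equation}\label{eq:gamma}
|\gamma(z)|\le C\min(1,|z-1|),\qquad|\gamma(z)-\gamma'(1)(z-1)|\le CR(z-1).
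\end{equation}
From~\eqref{eq:rec} we obtain the identities
\begin{align}
\Psi_{h+1}&=2\tPsi_h+\tPsi_h^2+\E\big[x^py^p\gamma_0(z)\big],\label{eq:Psi}\\
J_{h+1}&=2\tJ_h+2\tJ_h\tPsi_h+\E\big[x^py^p\big(\gamma_0(z)\ln(xy)-\gamma_1(z)\big)\big].\label{eq:J}
\end{align}
Both theorems come from the following competition. The term $2\tJ_h\tPsi_h$ in~\eqref{eq:J} is a gain of order $J_h\Psi_h$. The next lemma shows that the edges cause a loss of order $\Psi_h$.

\begin{lemma}[Loss on an Edge]\label{lem:edge}
We have $|J_h-2\tJ_h|\le C\Psi_h$. Moreover, there is $K=K(g)>0$ such that
\[
2(\tJ_h+K\tPsi_h)\le J_h+K\Psi_h-\tfrac g2\Psi_h .
\]
\end{lemma}

\begin{proof}
Write $\lambda t+1-\lambda=\lambda(t+\kappa)$ with $\kappa>0$, and set
\[
A(t)=\psi(t)-2\psi(\lambda(t+\kappa)),\qquad B(t)=\phi(t)-2\phi(\lambda(t+\kappa)).
\]
Both functions vanish at $1$ together with their first derivatives. Because $2\lambda^p=1$,
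\[
B(t)=t^p\ln t-(t+\kappa)^p\big(\ln(t+\kappa)-g\big)+(2\lambda-1)(t-1).
\]
So $B(t)/\psi(t)\to g$ as $t\to\infty$. It follows that $|B|\le C\psi$ everywhere, and that $B\ge g\psi/2$ beyond some $t_0>1$. Next,
\[
A''(t)=p\alpha\big(t^{p-2}-(t+\kappa)^{p-2}\big)
\]
is positive, and is bounded away from $0$ on $(0,t_0]$. Hence $A\ge0$ everywhere and $A\ge c\psi$ on $[0,t_0]$. For large $K$ we get $B+KA\ge g\psi/2$ on $[0,\infty)$. Now take expectations at $t=L_h$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}, given the theorems]
We have
\[
J_g(W_{\delta,b})=\frac\delta q\,\phi\big(1+b(q-1)\big)+\delta\Big(1-\frac1q\Big)\phi(1-b).
\]
By~\eqref{eq:shape}, $\phi(t)\le C|t-1|^p\ln q$ on $[0,q]$, so $J_g(W_{\delta,b})\le C\delta b^pq^\alpha\ln q$. Conversely, suppose that $\delta b^pq^\alpha\ln q$ is large. Then $q$ is large and $(bq)^p\ge q/\ln q$, which gives $b(q-1)\ge q^{1/3}$. The first term is then at least $c\,\delta b^pq^\alpha\ln q$.
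\end{proof}

\section{Upper Bound for Strong Channels}\label{sec:upper}

Since $J_g(W)\le q^p\ln q$, by taking $C_g$ large we may assume in this section that $q$ exceeds any given constant depending on $g$.

We estimate only the indicator $\xi_v$ of the event $\{s_v=1\}$. Replace each observed symbol $o$ by the number $L(o)$. This does not change the strength, and by symmetry the new channel treats the states $2,\ldots,q$ identically. We work with the new channel for the rest of the section. The law of the observations below $v$ now depends on $s_v$ only through $\xi_v$. In particular $u_i=-u/(q-1)$ for $i\ge2$, and therefore
\begin{equation}\label{eq:z}
z=1+\frac{uv}{q-1}.
\end{equation}

\subsection{Root Estimator}

\paragraph{Detectors.}
Suppose that edges are open with probability $\lambda$, and let $Z_t$ count the vertices $t$ levels below the root that are joined to it by open paths. This is a supercritical branching process, with $\E Z_t=(2\lambda)^t$ and $\E Z_t^2\le C(2\lambda)^{2t}$. By the second moment method there is $a_0=a_0(g)>0$ such that, for $0<a\le1$,
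\begin{equation}\label{eq:second}
\prob[\Bin(Z_t,a)\ge1]\ge2a_0\qquad\text{whenever }a(2\lambda)^t\ge1 .
\end{equation}
In particular the process survives with probability at least $2a_0$, and $Z_t\to\infty$ almost surely on survival. So we can fix $r=r(g)$ with $\prob[\Bin(Z_r,a_0)\ge2]\ge a_0$. Let $\eta_0=\frac12\min(a_0,4^{-r})$.

Consider a bit computed from the observations below a vertex $v$, possibly with independent randomness. Its \emph{hit rate} and \emph{false rate} are the probabilities that it equals $1$ given $\xi_v=1$ and given $\xi_v=0$. Its \emph{gap} is the hit rate minus the false rate. We call it a \emph{detector} if the hit rate is at least $a_0$ and the false rate is at most $\eta_0$. A detector has gap at least $a_0/2$. If a bit at $w$ is used as a bit at an ancestor $v$, its gap is multiplied by $e^{-\tau(v,w)}$.

The next lemma is the diluted-tree argument of~\cite{Mos01}, which is also used in~\cite{MRS10}.

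\begin{lemma}[Detectors Propagate]\label{lem:prop}
Suppose that all branch lengths are at most $g$, and that each vertex $r$ levels below $v$ has a detector. Then the indicator that at least two of these equal $1$ is a detector at $v$.
\end{lemma}

\begin{proof}
The number of these vertices joined to $v$ by open paths stochastically dominates $Z_r$. So the hit rate is at least $a_0$. If $\xi_v=0$, the state $1$ appears within $r$ levels with probability at most $2^{r+1}/q$. Hence the false rate is at most $2^{r+1}/q+4^r\eta_0^2$, which is at most $\eta_0$ for large $q$.
\end{proof}

It remains to produce a first detector. Call the channel \emph{detectable} if, on the tree of some height $h_0$ with all lengths $g$, there is a bit at the root with hit rate at least $2a_0$ and false rate at most $\eta_0/2$.

\begin{proposition}[Strong Channels Are Detectable]\label{prop:detect}
If $C_g$ is large enough and $J_g(W)\ge C_g$, then the channel is detectable.
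\end{proposition}

Theorem~\ref{thm:upper}(a) follows, with $a_g=\lambda^ra_0/2$. Indeed, by Lemma~\ref{lem:prop}, every vertex of height at least $h_0$ is at most $r$ levels above a vertex with a detector.

\paragraph{Undetectable channels.}
We prove the proposition by bounding the strength of an undetectable channel. There are three steps.

\begin{lemma}[Tail Bound]\label{lem:tail}
If the channel is not detectable, then for all $h\ge0$ and $H\ge1$,
\[
\E[x;\,x>H]\le\E[L_h;\,L_h>H]\le CH^{-\alpha}.
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\lambda t+1-\lambda$ lies between $1$ and $t$. Let $a=\E[L_h;L_h>H]$, which we may assume positive. The event $\{L_h>H\}$ has hit rate $a$ and unconditional probability at most $a/H$. Let $t\ge0$ be minimal with $a(2\lambda)^t\ge1$. Then $(2\lambda)^t\le2/a$. Since $2=(2\lambda)^{p/\alpha}$, it follows that $2^t\le(2/a)^{p/\alpha}$.

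On the tree of height $h+t$, output $1$ if the event occurs at some vertex of height $h$. By~\eqref{eq:second}, the hit rate is at least $2a_0$. The root has $\xi=0$ with probability at least $1/2$, so the false rate is at most $2^{t+1}a/H\le Ca^{-1/\alpha}/H$. This must exceed $\eta_0/2$, which gives $a\le CH^{-\alpha}$.
\end{proof}

Integrating this bound gives only $\E x^p\le C\ln q$. The next lemma gains a factor $(\ln q)^2$ on the large values of $x$. The reason is that two large likelihood ratios can multiply at any one of order $\ln q$ levels, and the contributions of these levels add up.

\begin{lemma}[Large Likelihood Ratios]\label{lem:large}
If the channel is not detectable, then for all $h\ge0$,
\[
\E[x^p;\,x>q^{1/4}]\le\frac{C}{\ln q}.
\]
\end{lemma}

\begin{proof}
Let $\ell=(\ln q)/44$, which we may take to be large. For $s\ge0$ define
\[
N_h(s)=e^{\alpha s}\,\E(L_h-1-e^s)_+ .
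\]
This vanishes for $s\ge44\ell$. Since $2\lambda^p=1$,
\begin{equation}\label{eq:shift}
N_h(s+g)=2e^{\alpha s}\,\E(x-1-e^s)_+ .
\end{equation}

\emph{Step 1: one level.} Let $I=(e^{8\ell},e^{12\ell}]$ and $m_h=\E[x^p;x\in I]$. Define
\[
\mathcal E_s=\{x,y\in I,\ xy/16\le e^s\le xy/8\},\qquad
\Gamma_h(s)=\tfrac12e^{\alpha s}\,\E[xy;\mathcal E_s].
\]
The function $\Gamma_h$ is nonnegative and supported in $[15\ell,24\ell]$. By Fubini's theorem, $\int\Gamma_h\ge c\,m_h^2$.

Put $H=1+e^s$. By~\eqref{eq:rec}, $\E(L_{h+1}-H)_+=\E(xy-Hz)_+$. This is at least the expectation of $xy-Hz$ on $\{x>H\}\cup\{y>H\}\cup\mathcal E_s$. On $\mathcal E_s$ we have $\max(x,y)\le H\le xy/4$, and $z\le2$ by~\eqref{eq:z}. So $\mathcal E_s$ is disjoint from the other two events, and $xy-Hz\ge xy/2$ on it. Also, $y$ and $z$ have conditional mean $1$ given $x$, so
\[
\E[xy-Hz;\,x>H]=\E(x-H)_+ .
\]
By Lemma~\ref{lem:tail},
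\[
\E[xy-Hz;\,x>H,\,y>H]\le\E[x;\,x>H]^2\le Ce^{-2\alpha s}.
\]
Inclusion-exclusion and~\eqref{eq:shift} now give $N_{h+1}(s)\ge N_h(s+g)+\Gamma_h(s)-Ce^{-\alpha s}$. When we iterate, the errors form a geometric series. Thus for all $h,t,s\ge0$,
\begin{equation}\label{eq:iterate}
N_{h+t}(s)\ge N_h(s+tg)+\sum_{i=0}^{t-1}\Gamma_{h+i}\big(s+(t-1-i)g\big)-Ce^{-\alpha s}.
\end{equation}

\emph{Step 2: many levels.} Let
\[
S=\sup_h\int_{10\ell}^{\infty}N_h(s)\,ds ,
\]
which is finite. We claim that $S\le C/\ell$. We may assume $S\ge1/\ell$, so that $e^{-\alpha\ell}$ is negligible compared with $S$. Choose $h$ and an integer $10\le j\le43$ with $\int_{j\ell}^{(j+1)\ell}N_h\ge S/68$. Let $\mathcal T$ be the set of integers $t\ge0$ with $j\ell-tg\in[9\ell,10\ell]$. Then $|\mathcal T|\ge\ell/g-1\ge\ell$.

Fix $t\in\mathcal T$. Dropping the sum in~\eqref{eq:iterate} gives
\[
\int_{9\ell}^{11\ell}N_{h+t}\ge S/68-Ce^{-9\alpha\ell}.
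\]
On the other hand, \eqref{eq:shift} and Lemma~\ref{lem:tail}, applied at height $h+t$, give
\[
\int_{9\ell}^{11\ell}N_{h+t}\le\frac2\alpha\,\E\big[x\min(x,e^{11\ell})^\alpha;\,x>e^{8\ell}\big]
\le\frac2\alpha\,m_{h+t}+Ce^{-\alpha\ell}.
\]
Hence $m_{h+t}\ge cS$ for every $t\in\mathcal T$.

Now use~\eqref{eq:iterate} with $t=1+\max\mathcal T$, and integrate over $s\ge10\ell$. Each term with $i\in\mathcal T$ is shifted by at most $\ell$, so its whole support lies in the range of integration. We get
\[
S\ge c\sum_{i\in\mathcal T}m_{h+i}^2-Ce^{-10\alpha\ell}\ge c\,\ell S^2-S,
\]
which proves the claim.

\emph{Step 3: conclusion.} Suppose that $x>q^{1/4}=e^{11\ell}$ and $x/4\le e^s\le x/2$. Then $s\ge10\ell$ and $x-1-e^s\ge x/4$. Integrating~\eqref{eq:shift} over $s\ge10\ell$ therefore gives $S\ge c\,\E[x^p;x>q^{1/4}]$ at every height.
\end{proof}

This is precisely the bound needed to control the effect of $z$ in~\eqref{eq:J}.

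\begin{lemma}[Growth of the Strength]\label{lem:growth}
If the channel is not detectable, then for all $h\ge0$,
\[
J_{h+1}\ge J_h+(cJ_h-C)\Psi_h .
\]
\end{lemma}

\begin{proof}
Let $D(x,y)=x^py^p(\gamma_0(z)\ln(xy)-\gamma_1(z))$, with $z$ given by~\eqref{eq:z}. By~\eqref{eq:compare}, \eqref{eq:J} and Lemma~\ref{lem:edge}, it suffices to show that $|\E D|\le C\Psi_h$. As $x,y\in[1-\lambda,q]$, the bound~\eqref{eq:gamma} gives
\begin{equation}\label{eq:D}
|D|\le C(\ln q)\,x^py^p\min(1,|uv|/q).
\end{equation}
Put $T=q^{1/4}$. Since $D$ is symmetric,
\[
\E D=\E[D;\,x,y\le T]+2\,\E[D;\,y>T]-\E[D;\,x,y>T].
\]

The first term is at most $C(\ln q)q^{p/2-1}(\E|u|)^2$ in absolute value. This is at most $C\Psi_h$, by~\eqref{eq:first} and $p<2$.

The third term is at most $C(\ln q)\E[x^p;x>T]^2$ in absolute value. Bound one factor by Lemma~\ref{lem:large}, and the other by $C\Psi_h$ using~\eqref{eq:shape}.

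For the second term, fix $y>T$. Then $D(1,y)=0$, and $z$ is an affine function of $x$ with slope in $[0,1]$. So on $1-\lambda\le x\le2$ the first two derivatives of $D$ in $x$ are bounded by $C(\ln q)y^p$. Using Taylor's theorem for $x\le2$ and~\eqref{eq:D} for $x>2$, we find
\[
|D(x,y)-u\,\partial_xD(1,y)|\le C(\ln q)\,y^p\,\psi(x).
\]
Now $u$ has mean $0$ and is independent of $y$. So Lemma~\ref{lem:large} gives
\[
|\E[D;\,y>T]|\le C(\ln q)\,\E[y^p;\,y>T]\,\Psi_h\le C\Psi_h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:detect}]
Suppose that the channel is not detectable and that $cJ_0-C\ge1$, with the constants of Lemma~\ref{lem:growth}. By induction, $J_{h+1}\ge J_h+\Psi_h$ for all $h$. By~\eqref{eq:compare}, $J_h$ then grows geometrically. This is impossible, because $J_h\le q^p\ln q$.
\end{proof}

\subsection{Reconstruction Algorithm}

As in~\cite{Mos04,MRS10}, we build the tree one level at a time, applying four-point tests (see~\cite{ESSW99}) to estimated ancestral sequences. One additional step is needed, since the bit of Proposition~\ref{prop:detect} is designed for branches of length exactly $g$.

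\begin{lemma}[Finding Siblings]\label{lem:sib}
Fix $\beta>0$ and a level with at least four vertices of a tree in $\HY^{f,g}$. Suppose that each vertex of this level has a bit with gap at least $\beta$. From the values of these bits at $O(\log n)$ independent sites, one can find the sibling pairs of the level in polynomial time, with error probability at most $1/n$.
\end{lemma}

\begin{proof}
Let $\beta_a$ be the gap at vertex $a$, and let $\omega=(q-1)/q^2$. The bits at distinct vertices $a,b$ have covariance
\begin{equation}\label{eq:cov}
\Sigma_{ab}=\omega\beta_a\beta_be^{-\tau(a,b)}.
\end{equation}
Let $\Delta(a,b)$ be the maximum of $\Sigma_{aa'}\Sigma_{bb'}-\Sigma_{ab}\Sigma_{a'b'}$ over all $a',b'$ in the level such that $a,b,a',b'$ are distinct. If $a$ and $b$ are siblings, the four-point condition gives $\Delta(a,b)\le0$. Otherwise, take $a'$ and $b'$ to be their siblings. The two parents are at distance at least $2f$, so
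\[
\Delta(a,b)\ge(\omega\beta^2e^{-2g})^2(1-e^{-4f}).
\]
It is therefore enough to estimate all covariances to within a small constant. Hoeffding's inequality and a union bound show that $O(\log n)$ sites suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Let $h_0$ be the height supplied by Proposition~\ref{prop:detect}. It does not depend on $n$, so we may assume $n\ge2^{h_0+2}$. Split the sites into two halves. Whenever a leaf, a descendant or an ordering of children must be chosen, we choose it by a fixed rule from the leaf labels.

\emph{1. The bottom levels.} This step uses the first half of the sites. At a leaf, the indicator of $\{L(o)>1\}$ has a known positive gap. Give each vertex of height at most $h_0$ the bit of one leaf below it. Repeated use of Lemma~\ref{lem:sib} recovers all subtrees of height $h_0+1$.

Let $e$ join a vertex $w$ of height at most $h_0$ to its child $v$. Choose leaves $a,a'$ whose most recent common ancestor is $v$, with $a=a'=v$ if $v$ is a leaf. Choose a leaf $b$ in the subtree of the sibling of $v$, and a leaf $b'$ in the subtree of the sibling of $w$. Then
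\[
2\tau_e=\tau(a,b)+\tau(a',b')-\tau(a,a')-\tau(b,b').
\]
These distances are at most $2(h_0+1)g$, so they can be estimated from~\eqref{eq:cov} to any constant accuracy. With probability $1-o(1)$ we thus obtain $\hat\tau_e\in[0,g]$ with $|\hat\tau_e-\tau_e|\le2^{-h_0-2}\eta_0$ for all such edges. We condition on the first half of the sites and assume that this step has succeeded.

\emph{2. Lengthening the branches.} For each remaining site and each subtree of height $h_0$, mark every edge $e$ independently with probability $1-e^{-(g-\hat\tau_e)}$. Beneath each topmost marked edge, replace the observations by an independent simulation of the model with all lengths $g$, started from a uniform state at the lower end of the edge.

An edge of length $g$ acts as an edge of length $\tau_e$ with probability $e^{-(g-\tau_e)}$, and otherwise draws a fresh state. So if all $\hat\tau_e$ were exact, the modified observations would have law $P_{h_0,i}$ given root state $i$. Coupling the marks shows that their actual law is within total variation distance $\eta_0/2$ of $P_{h_0,i}$. The bit of Proposition~\ref{prop:detect}, applied to the modified observations, is therefore a detector.

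\emph{3. The remaining levels.} Lemma~\ref{lem:prop} gives detectors at heights $h_0+r,h_0+2r,\ldots$, and computing them requires only the topology below the vertex concerned. Every vertex of height at least $h_0$ thus has a bit with gap at least $\lambda^ra_0/2$. We continue upward with Lemma~\ref{lem:sib} until two vertices remain, and then join them.

In Steps 1 and 3, apply Lemma~\ref{lem:sib} to the bits defined from the \emph{true} topology. These are independent across sites, so all levels succeed with probability $1-o(1)$. On that event, induction on the height shows that the algorithm computes exactly these bits and returns the true tree.
\end{proof}

\section{Lower Bound for Weak Channels}\label{sec:lower}

We return to the original symmetric channel, since a lower bound must account for all $q$ states together. Formula~\eqref{eq:z} is no longer available. In its place we use the fact that the coordinates of $(L_h(i))_{i\in[q]}$ all have the same law. Theorem~\ref{thm:lower} rests on two lemmas.

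\begin{lemma}[Effect of the Normalization]\label{lem:norm}
For $\gamma\in\{\gamma_0,\gamma_1\}$,
\[
\big|\E[x^py^p\gamma(z)]\big|+\big|\E[x^p(\ln x)\,y^p\gamma(z)]\big|\le C\Psi_h\big(\sqrt{J_h}+J_h\big).
\]
\end{lemma}

\begin{lemma}[Decay of Information]\label{lem:decay}
If $c_g$ is small enough and $J_g(W)\le c_g$, then $\E(L_h-1)^2=O((2\lambda^2)^h)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $\E'$ denote expectation over $(y_i)$ with $(x_i)$ held fixed, and put $\bar u=q^{-1}\sum_i|u_i|\le2$. The weights $|u_i|/(2q)$ sum to at most $1$. The function $R$ is even and convex, with $R(0)=0$ and $R(2t)\le4R(t)$. Hence
\[
R(z-1)\le\sum_i\frac{|u_i|}{2q}R(2v_i)\le\frac2q\sum_i|u_i|R(v_i).
\]
Every $v_i$ has the law of $u$, so $\E'R(z-1)\le C\bar u\Psi_h$ by~\eqref{eq:first}. Since $\E'z=1$, the second bound in~\eqref{eq:gamma} yields
\begin{equation}\label{eq:cond1}
|\E'\gamma(z)|\le C\bar u\Psi_h\le C\Psi_h .
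\end{equation}
Next, $y^p-1=pv+\psi(y)$ and $|v|\min(1,|z-1|)\le R(v)+R(z-1)$. So the first bound in~\eqref{eq:gamma} gives $|(y^p-1)\gamma(z)|\le C(\psi(y)+R(z-1))$. Together with~\eqref{eq:cond1}, this shows that
\begin{equation}\label{eq:cond2}
|\E'[y^p\gamma(z)]|\le C\Psi_h .
\end{equation}
Finally, $x^p-1=pu+\psi(x)$ and $x^p\ln x=u+\phi(x)$. By~\eqref{eq:compare} and~\eqref{eq:first},
\begin{equation}\label{eq:small}
\E\bar u+\E|x^p-1|+\E|x^p\ln x|\le C\big(\sqrt{J_h}+J_h\big).
\end{equation}

The second expectation in the lemma is bounded by combining~\eqref{eq:cond2} and~\eqref{eq:small}. For the first, write
\[
x^py^p\gamma(z)=(x^p-1)\,y^p\gamma(z)+(y^p-1)\gamma(z)+\gamma(z).
\]
Apply~\eqref{eq:cond2} to the first summand. To the second, apply~\eqref{eq:cond1} with the two vectors exchanged. To the third, apply the first inequality of~\eqref{eq:cond1}. In each case~\eqref{eq:small} completes the bound.
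\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Let $G_h=J_h+K\Psi_h$, with $K$ from Lemma~\ref{lem:edge}. By~\eqref{eq:compare}, $G_h\asymp J_h$. Suppose that $G_h\le1$. Then \eqref{eq:Psi}, \eqref{eq:J} and Lemmas~\ref{lem:edge} and~\ref{lem:norm} give
\[
G_{h+1}\le2(\tJ_h+K\tPsi_h)+C\Psi_h\sqrt{G_h}\le G_h-\Big(\frac g2-C\sqrt{G_h}\Big)\Psi_h .
\]
If $c_g$ is small enough, induction shows that $G_{h+1}\le G_h-g\Psi_h/4$ for all $h$. Hence $\Psi_h\to0$. Since $L_h\le q$, it follows that $X_h=\E(L_h-1)^2$ tends to $0$ as well.

To find the rate, note that $1+X_{h+1}=\E[x^2y^2/z]$ and that $1/z\le1-(z-1)+2(z-1)^2$. The three resulting terms satisfy
\begin{gather*}
\E[x^2y^2]=(1+\lambda^2X_h)^2,\qquad
\E[x^2y^2(z-1)]=\frac1q\sum_i\big(\E[x^2u_i]\big)^2\ge0,\\
\E[x^2y^2(z-1)^2]\le q^4X_h^2,
\end{gather*}
the last by the Cauchy-Schwarz inequality. Therefore
\[
X_{h+1}\le2\lambda^2X_h+(1+2q^4)X_h^2 .
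\]
As $2\lambda^2<1$ and $X_h\to0$, the sequence decays geometrically, and so is summable. The same inequality then shows that $X_h/(2\lambda^2)^h$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By symmetry and Lemma~\ref{lem:decay}, for every state $i$,
\[
\tv(P_{h,i},P_h)=\tfrac12\E|L_h-1|=O\big((2\lambda^2)^{h/2}\big).
\]
This proves (a).

For (b) we vary the top of the tree, as in~\cite{Mos04,MRS10}. Let $n=2^h$ and fix four labelled subtrees of height $h-2$. The three ways of pairing them give three different unrooted topologies. Given the states at the roots of the four subtrees, their observations at one site are independent. Each has a law within total variation distance
\[
\eps=O\big((2\lambda^2)^{h/2}\big)=O\big(n^{1/2-g/\ln2}\big)
\]
of $P_{h-2}$. So under all three topologies, the law of $k$ sites is within $4k\eps$ of the same product measure. Any algorithm therefore succeeds with probability at most $1/3+4k\eps$ on one of the three. Solving PTR thus requires $k=\Omega(n^{g/\ln2-1/2})$.
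\end{proof}

\end{document}
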